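# Convergent Restrictions of Monotonic Mathematical Programming Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterates of a uniformly compact, upper semi-continuous, strictly monotonic (CUM) algorithm need not converge. Suppose, however, that from each starting point some sequence of permitted choices converges. We show that one memoryless, universally measurable rule of choice then gives convergence from every starting point. The rule cannot always be made Borel measurable, even with memory and randomization, and this failure occurs for exact alternating minimization of a polynomial over a product of two polytopes. We also give two sufficient conditions, one of slack and one of stability, under which it is enough to choose the nearest successor in a suitable metric.

## 1. Introduction

This paper determines how far the convergence of a monotonic algorithm can be improved by restricting its choice of successors. Meyer [15] proved that the steps of a CUM algorithm tend to zero, and showed by example that the iterates may still fail to converge. He also showed that certain oscillating algorithms can be made CUM by keeping only the nearest successors, in a metric that he left unspecified. We ask whether restriction can deliver convergence of the whole sequence, and whether a good choice of that metric will do it.

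An obvious necessary condition is that at least one convergent sequence can be generated from each point. We prove that this condition is sufficient for a convergent restriction to exist (Theorem 3.1). It is not sufficient for a Borel rule, even with polynomial data (Theorem 3.2). It does yield a convergent nearest-point rule once an arbitrarily small tolerance is allowed (Corollary 4.3). For lower semi-continuous algorithms whose fixed-points lie on finitely many levels, we also characterize the existence of a stable CUM restriction (Theorem 4.4).

The nearest earlier results are feedback theorems of control theory. Those of [8] and [13] steer the state toward a given point or set. In our setting every sequence already approaches the set of fixed-points, and the difficulty is to prevent drift along it. Goebel [11] obtains convergence to a point of such a set, under a controllability hypothesis on the lengths of trajectories. None of our results assumes finite length. They are existence theorems, and we do not claim that the rules can be computed.

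## 2. Algorithms and Their Restrictions

Let $G\subset E^n$ be compact and let $\phi$ be a continuous real function on $G$. (Meyer allows a closed domain, but his iterates lie in a compact set after one step.) Let $S$ map each point of $G$ to a non-empty subset of $G$. A point $y$ is a *fixed-point* if $S(y)=\{y\}$. We write $\Omega$ for the set of fixed-points and $D=G\setminus\Omega$. The mapping $S$ is *CUM* if

(2.1) its graph is closed, and

(2.2) $\phi(y')<\phi(y)$ whenever $y\in D$ and $y'\in S(y)$.

The set $\Omega$ is then closed. A *run* is a sequence with $y_{i+1}\in S(y_i)$ for all $i$. By [15, Theorem 3.1], all accumulation points of a run lie in $\Omega$, and $\|y_{i+1}-y_i\|\to0$.

We call $S$ *convergent* if all its runs converge, and *potentially convergent* if a convergent run starts at every point of $G$.

A *restriction* of $S$ is a mapping $T$ with $\emptyset\ne T(y)\subset S(y)$ for all $y$; then $S$ is a *relaxation* of $T$. The *completion* of $T$ is obtained by closing its graph. If $S$ is CUM, this completion is a CUM restriction of $S$ with the same fixed-points.

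A metric $\delta$ on $G$ is *admissible* if it induces the usual topology. Its *nearest-point restriction* is
$$S_\delta(y)=\{y'\in S(y)\mid \delta(y,y')\le\delta(y,z)\text{ for all }z\in S(y)\}.$$
This is the device of [15, Theorem 4.3], where the idea is credited to S. M. Robinson.

## 3. Basic Existence Theorems

One cannot simply select a convergent run at each point and take its first step. A different run may be selected at the next point, and such changes may continue forever. The following proof ranks the runs so that the changes die out at each scale.

**Theorem 3.1** Let $S$ be CUM, and let $C$ be the set of points at which a convergent run starts. There is a function $T:G\to G$ such that

(3.1) $T(y)\in S(y)$ for all $y\in G$,

(3.2) the sequence $\{T^i(y)\}$ converges for every $y\in C$, and

(3.3) $T$ is measurable for the $\sigma$-algebra generated by the analytic sets, and hence universally measurable.

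In particular, $S$ has a convergent restriction if and only if it is potentially convergent.

*Proof:* For each $k\ge1$, cover $G$ by finitely many closed balls $B_{k,j}$ of radius $1/k$. A *certificate* for a run $\{y_i\}$ is a sequence of non-negative integers $c=(j_1,t_1,j_2,t_2,\dots)$ such that
$$y_i\in B_{k,j_k}\qquad\text{for all }k\text{ and all }i\ge t_k .$$
A run converges if and only if it has a certificate.

Let $P$ be the set of triples $(y,y',c)$ such that $c$ certifies some run beginning with $y,y'$. The runs form a compact subset of $G^{\mathbb N}$, and certification is a closed condition. Hence $P$ is closed in $G\times G\times\mathbb N^{\mathbb N}$, and so is its projection $P'$ on the coordinates $(y,c)$.

For $y\in C$, the non-empty closed set $\{c\mid(y,c)\in P'\}$ has a lexicographically least element $c(y)$. By the Kuratowski–Ryll-Nardzewski theorem [12, 12.13], there is a Borel function $s$ on $P'$ with $(y,s(y,c),c)\in P$. Put $T(y)=s(y,c(y))$ on $C$, and use any Borel selection of $S$ elsewhere. This gives (3.1).

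For a finite word $u$, the set $A_u$ of points $y$ having some $(y,c)\in P'$ with $c$ beginning with $u$ is analytic. So is $C$. The sequence $c(y)$ begins with $u$ exactly when $y$ lies in $A_u$ and in no $A_v$ with $v$ an earlier word of the same length. This proves (3.3).

Let $c^-$ be obtained from $c$ by replacing every $t_k$ with $\max(t_k-1,0)$. If $c$ certifies a run, then $c^-$ certifies that run with its first term deleted. So for $y\in C$ the points $y_i=T^i(y)$ lie in $C$, and in the lexicographic order
$$c(y_{i+1})\le c(y_i)^-\le c(y_i).$$
Fix $k$. Since $\mathbb N^{2k}$ is well-ordered, the first $2k$ entries of $c(y_i)$ are eventually constant. From then on they agree with those of $c(y_i)^-$, which forces $t_k=0$. Thus $y_i$ eventually stays in the single ball $B_{k,j_k}$. As $k$ is arbitrary, $\{y_i\}$ is a Cauchy sequence. ∎

The least sequence $c(y)$ is the device of the Jankov–von Neumann selection theorem [12, §18.A]. Its use to eliminate memory resembles the signatures of Emerson and Jutla [9].

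We next show that (3.3) cannot be improved to Borel measurability, even for a much wider class of rules. A *Borel strategy* assigns to each $y\in G$ a probability measure $\mu_y$ on the runs starting at $y$, with $y\mapsto\mu_y(E)$ Borel for each Borel set $E$. This covers every rule in which the next iterate is a Borel function of the past iterates and of random numbers.

**Theorem 3.2** For some $n$ there are a polytope $G\subset E^n$ and a polynomial $F(x,x')=F(x',x)$ such that the mapping
$$S(x)=\operatorname*{argmin}_{x'\in G}F(x,x')$$
has the following properties:

(3.4) $S$ is finite-valued, and is CUM with $\phi(x)=\min_{x'\in G}F(x,x')$;

(3.5) $S$ is potentially convergent;

(3.6) every Borel strategy has a starting point from which the probability of convergence is zero.

Since $F$ is symmetric, a run of $S$ lists the successive blocks produced by exact alternating minimization of $F$ over $G\times G$. A restriction is thus a rule for breaking ties in that method.

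The proof uses an auxiliary mapping, which need not be monotonic. It is constructed in the Appendix.

**Lemma 3.3** There is a mapping $R$ on a cube $X=[0,1]^m$, with closed semialgebraic graph and finite non-empty values, together with two coordinate functions $\rho,\iota$ and a continuous map $a\mapsto z(a)$ from $[0,1]$ to $X$, having the following properties. Call a run $\{z_k\}$ of $R$ *successful* if $\rho(z_k)\to0$.

(i) A successful run starts at every point of $X$.

(ii) On each successful run from a point $z(a)$, the coordinate $\iota$ is eventually constant, with value $0$ or $1$.

(iii) Let $A_j$ be the set of $a$ for which some successful run from $z(a)$ has eventual value $\iota=j$. No Borel set $B$ satisfies both $B\subset A_0$ and $[0,1]\setminus B\subset A_1$.

*Proof of Theorem 3.2:* We store the state $z$ of $R$ at a shrinking scale $h$. Between successive moves of $R$, another variable $p$ travels in small steps from near $0$ to near $\rho(z)$ and back.

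Consider triples $(h,p,u)$ with $h,p\in[0,1]$ and $u\in[0,h]^{m+1}$. When $h>0$, write $u=h\cdot(z,e)$ with $z\in X$ and $e\in[0,1]$. A transition from such a triple to $(h',p',u')$ is *legal* if $h=h'+h'^2$ and one of the following holds:

(a) $e\ge\frac12$, $\;p+h\le\rho(z)$, and $(p',z',e')=(p+h,z,1)$;

(b) $e\ge\frac12$, $\;p+h\ge\rho(z)$, and $(p',z',e')=(p,z,0)$;

(c) $e\le\frac12$, $\;p\ge h$, and $(p',z',e')=(p-h,z,0)$;

(d) $e\le\frac12$, $\;p\le h$, and $p'=p$, $z'\in R(z)$, $e'=1$.

Each triple with $h>0$ has a finite, non-zero number of legal successors. The legal transitions form a semialgebraic set that is closed relative to $\{h>0\}$. Every closed semialgebraic set is a finite union of sets defined by weak polynomial inequalities [5, Theorem 2.7.2]. The closure of the set of legal transitions can therefore be written as
$$\bigcup_{i=1}^{I}\{P_{i1}\ge0,\dots,P_{iJ}\ge0\},$$
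where the $P_{ij}$ are polynomials in $(h,p,u,h',p',u')$. Scale them so that $P_{ij}\le1$ on the unit cube.

Let $G$ be the polytope of points $x=(h,p,u,\sigma)$ with $(h,p,u)$ as above and $\sigma\in[0,h]^J$. Define the non-negative polynomial
$$Q(x,x')=(h-h'-h'^2)^2+(p'-p)^2\big((p'-p)^2-h^2\big)^2+\prod_{i=1}^I\sum_{j=1}^J\big(\sigma_j'^2-h'^2P_{ij}\big)^2 .$$
Let $x,x'\in G$. If $h>0$, then $Q(x,x')=0$ exactly when the transition is legal and $\sigma'=h'(\sqrt{P_{i1}},\dots,\sqrt{P_{iJ}})$ for some $i$ with all $P_{ij}\ge0$. Every legal transition admits such a $\sigma'$. If $h=0$, then $Q(x,x')=0$ exactly when $x'=x$. Now put
$$F(x,x')=3(h-h')^2+2h^3+2h'^3+Q(x,x')\,Q(x',x).$$

The sum of the first three terms is strictly convex in $h'\in[0,1]$, with its minimum at the solution of $h=h'+h'^2$. Since $Q(x,\cdot)$ has a zero in $G$, the set $S(x)$ consists of the points with this value of $h'$ at which the last term vanishes. If $h>0$, then $h'<h$, so $Q(x',x)>0$. If $h=0$, then $h'=0$, and each factor vanishes only at $x'=x$. In both cases
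$$S(x)=\{x'\in G\mid Q(x,x')=0\}.$$
Moreover $\phi=3h'^4+2h^3+2h'^3$ is a continuous, strictly increasing function of $h$. This proves (3.4), with $\Omega=\{h=0\}$.

Consider a run with $h_0>0$. We have
$$\frac1{h_{i+1}}-\frac1{h_i}=\frac1{1+h_{i+1}}\in[\tfrac12,1],$$
so $h_i\to0$ and $\sum h_i=\infty$. Hence $u_i\to0$ and $\sigma_i\to0$, and neither (a) nor (c) can be repeated indefinitely. After an initial segment the run therefore consists of cycles: some steps (a), one step (b), some steps (c), and one step (d). The steps (d) generate a run $\{z_k\}$ of $R$, and every run of $R$ from the initial value of $z$ arises in this way.

Take a cycle with $z=z_k$, and suppose the preceding step (d) was taken at time $i$. Throughout the cycle $p\le\max(h_i,\rho(z_k))$. At step (b) we have $p\ge\rho(z_k)-h_i$, and at step (d) we have $p\le h_i$. Consequently
$$\liminf p_i=0,\qquad \limsup p_i=\limsup\rho(z_k).$$
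Thus the run of $S$ converges if and only if the run of $R$ is successful. Property (3.5) follows from (i).

Finally, suppose that a Borel strategy converges with positive probability from every point. Let $x(a)$ be the point with $h=1$, $p=0$, $u=(z(a),1)$ and $\sigma=0$. The set
$$B=\{a\mid \mu_{x(a)}(\text{the run converges and }\iota\text{ is eventually }0)>0\}$$
is Borel and is contained in $A_0$. By (ii), its complement is contained in $A_1$. This contradicts (iii) and proves (3.6). ∎

For an admissible metric $\delta$, the mapping $S_\delta$ has a Borel graph and compact values, so it has a Borel selection [12, 18.18]. Hence no admissible metric makes the nearest-point rule convergent in this example.

Powell [17] and Bolte and Pauwels [7] showed that exact block minimization can fail to converge. In Theorem 3.2 convergence is always available, but no Borel rule attains it everywhere. By contrast, adding proximal terms to the same problem makes every run converge [2].

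Failures of Borel selection are familiar in dynamic programming with general Borel data [3, 4]. Here the data are polynomial, and each individual choice is among finitely many points. The description of semialgebraic sets as solution sets of polynomial subproblems is also used in [6].

Property (3.6) concerns convergence from every starting point. If the starting point has a given distribution $\mu$, one can make the function $T$ of Theorem 3.1 a Borel selection by changing it on a null set of $\sum_i2^{-i}(T^i)_*\mu$. For potentially convergent $S$, the resulting rule converges almost surely.

## 4. Nearest-Point Restrictions and Relaxations

We now look for convergent restrictions that are themselves CUM. The first result shows that the freedom to choose the metric is enough to produce all of them.

**Theorem 4.1** If $T$ is a CUM restriction of a CUM mapping $S$, then $T=S_\delta$ for some admissible metric $\delta$.

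*Proof:* We first construct a continuous function $r\ge0$, vanishing exactly on $\Omega$, such that
$$\|y-x\|\le r(x)\quad\text{and}\quad r(y)\le\tfrac43r(x)\qquad(y\in S(x)).\tag{4.1}$$
Let $d(x)=\operatorname{dist}(x,\Omega)$ and $t_0=1+\operatorname{diam}G$. By (2.1) and compactness, steps from $x$ are uniformly short when $d(x)$ is small. Choose $0<t_{k+1}\le t_k/2$ so that $d(x)\le t_{k+1}$ implies $\|y-x\|\le t_k/2$, and hence $d(y)\le t_k$, for all $y\in S(x)$. Let $\theta$ interpolate linearly the values $\theta(t_k)=2t_0(9/10)^k$, with $\theta(0)=0$. Then $r=\theta\circ d$ satisfies (4.1), because $t_k\le2^{-k}t_0$ and $(10/9)^2<4/3$.

The function
$$t\mapsto\sup\{2r(x)\mid y\in S(x),\ \phi(x)-\phi(y)\le t\}$$
is bounded, and tends to $0$ with $t$ by (2.1) and (2.2). Its least concave majorant $\beta$ on $[0,\infty)$ is continuous, non-decreasing and subadditive, with $\beta(0)=0$. Define the admissible metric
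$$\delta_0(x,y)=\|x-y\|+2|r(x)-r(y)|+\beta(|\phi(x)-\phi(y)|).$$

Consider finite chains with two kinds of links. An ordinary link joins any two points and costs their $\delta_0$-distance. A *shortcut* joins a point $w\in D$ to a point $w'\in T(w)$ and costs $r(w)$. It may be traversed forward, from $w$ to $w'$, or backward. Let $\delta(x,y)$ be the infimum of the costs of chains from $x$ to $y$. By (4.1), $\|x-y\|\le\delta(x,y)\le\delta_0(x,y)$, so $\delta$ is an admissible metric.

A shortcut entered at $v'$ costs at least $\frac34r(v')$. Hence a chain from $v$ whose first shortcut is entered at $v'$ costs at least $\delta_0(v,v')+\frac34r(v')\ge\frac34r(v)$.

Let $x\in D$ and $y\in S(x)$. Every chain from $x$ to $y$ falls under one of three cases.

1. There is no forward shortcut. Backward shortcuts increase $\phi$, so the ordinary links cost at least $\beta(\phi(x)-\phi(y))\ge2r(x)$.

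2. The first shortcut goes backward from $x'$ to $w$, and another shortcut occurs later. The cost is at least
$$\delta_0(x,x')+\tfrac74r(w)\ge\delta_0(x,x')+\tfrac{21}{16}r(x')\ge\tfrac{21}{16}r(x).$$

3. The first shortcut goes forward from $x'$ to $y'\in T(x')$. The cost is at least
$$\delta_0(x,x')+r(x')+\|y'-y\|\ge r(x)+\|x-x'\|+\|y-y'\|.$$

The graph of $T$ is closed. It follows that $\delta(x,y)>r(x)$ if $y\notin T(x)$, while $\delta(x,y)=r(x)$ if $y\in T(x)$. Thus $S_\delta=T$ on $D$, and the equality is trivial on $\Omega$. ∎

The example of Theorem 3.2 depends on exact information carried by the iterates. Inexact methods often permit the same successor at all nearby points. We say that a run has *slack* if, whenever $y_i\in D$, we have $y_{i+1}\in S(x)$ for all $x$ in some neighborhood of $y_i$ in $G$. No lower bound is placed on the sizes of these neighborhoods.

**Theorem 4.2** Let $S$ be CUM, and suppose that a convergent run with slack starts at every point. Then there is an admissible metric $\delta$ for which $S_\delta$ is finite-valued, CUM and convergent.

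*Proof:* All balls are open balls relative to $G$. For each $x\in D$, choose a convergent run with slack. Choose also $\epsilon_x>0$ so that the ball of radius $2\epsilon_x$ about $x$ lies in $D$ and the second term of the run is a successor of all its points. Countably many of the balls of radius $\epsilon_x$ cover $D$. Denote the corresponding runs by $\{y^j_i\}_{i\ge0}$, $j=1,2,\dots$, and let $Z$ be the countable set of all their terms.

For each $y^j_i\in D$, choose a ball $B_{j,i}\subset D$ centered there, so that

(4.2) $y^j_{i+1}\in S(x)$ for all $x\in B_{j,i}$;

(4.3) the balls $B_{j,0}$ cover $D$, and $B_{j,i}$ has radius less than $1/i$ for $i\ge1$;

(4.4) no point of $Z$ lies on the sphere bounding $B_{j,i}$.

This is possible because (4.4) excludes only countably many radii. Each chosen run converges to a point of $\Omega$, so for fixed $j$ the balls $B_{j,i}$ form a locally finite family in $D$.

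For $x\in D$, let $j(x)$ be the least $j$ such that $x\in\bigcup_iB_{j,i}$, and let $i(x)$ be the greatest $i$ such that $x\in B_{j(x),i}$. Define
$$\tau(x)=y^{j(x)}_{i(x)+1}\quad(x\in D),\qquad \tau(x)=x\quad(x\in\Omega).$$
By (4.2), the completion $T$ of $\tau$ is a CUM restriction of $S$.

Near a point $x\in D$ we have $j(\cdot)\le j(x)$, so $\tau$ is determined there by membership in finitely many balls. Hence $T(x)$ is a finite subset of $Z$. If also $x\in Z$, then (4.4) makes $\tau$ constant near $x$, and $T(x)=\{\tau(x)\}$. After its first step, therefore, every run of $T$ is an orbit of $\tau$.

An orbit that reaches $\Omega$ converges. Along any other orbit we have $\tau(x)\in B_{j(x),i(x)+1}$. So at each step either $j$ decreases, or $j$ is unchanged and $i$ increases. Eventually $j$ is constant, and the rest of the orbit is a subsequence of the convergent run $\{y^j_i\}$. Thus $T$ is convergent, and Theorem 4.1 supplies the metric. ∎

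The use of ordered, overlapping neighborhoods, here and in Theorem 4.4, follows the patchy feedbacks of Ancona and Bressan [1].

**Example:** Consider an unconstrained form of the variable-metric method discussed in [15]. Let $f$ be $C^1$ on $E^n$, let $G$ be a compact sublevel set, and take $\phi=f$. Fix $0<M_1\le M_2$ and $0<\eta\le\frac12$. Stationary points are left fixed. Elsewhere $S(x)$ consists of the points $y=x-\lambda H^{-1}\nabla f(x)$ such that $0<\lambda\le1$, the matrix $H$ is symmetric with eigenvalues in $[M_1,M_2]$, and the ratio
$$\gamma=\frac{f(x)-f(y)}{\nabla f(x)\cdot(x-y)}$$
satisfies $\gamma\ge\eta$, with $\gamma\le1-\eta$ unless $\lambda=1$. Near a non-stationary point, $\gamma\to1$ uniformly as $\lambda\to0$. So acceptable steps exist, $\lambda$ is locally bounded away from zero, and $S$ is CUM.

Now decrease $M_1$ and $\eta$, and increase $M_2$, by arbitrarily small positive amounts. Every run of the old mapping has slack for the new one. Indeed, for $x'$ near $x$ there is a symmetric $H'$ near $H$ with $H'(x'-y)=\lambda\nabla f(x')$, and $\gamma$ varies continuously. Thus, if the old mapping is potentially convergent, the new one has a nearest-point restriction all of whose runs converge to stationary points.

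Slack can be given to any CUM mapping by allowing it to be evaluated at a point near the current iterate. For a function $\epsilon\ge0$ on $G$, put
$$S^\epsilon(x)=\bigcup\{S(w)\mid w\in G,\ \|w-x\|\le\epsilon(w)\}.$$

**Corollary 4.3** Let $S$ be CUM and potentially convergent. There is a continuous function $\epsilon_0\ge0$, positive on $D$, with the following property. If $\epsilon$ is continuous and positive on $D$, and $0\le\epsilon\le\epsilon_0$ on $G$, then $S^\epsilon$ is a CUM relaxation of $S$ with the same fixed-points. It has a finite-valued, convergent CUM nearest-point restriction in some admissible metric.

*Proof:* The set
$$E=\{(w,x)\in G\times G\mid x\in\Omega,\text{ or }\phi(y)\ge\phi(x)\text{ for some }y\in S(w)\}$$
is closed, and $(w,w)\in E$ exactly when $w\in\Omega$. Let $\epsilon_0(w)=\frac12\operatorname{dist}((w,w),E)$. Then $\epsilon$ is continuous on $G$, so the graph of $S^\epsilon$ is closed.

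Suppose $\|w-x\|\le\epsilon(w)$. If $w\in\Omega$, then $x=w$. If $w\in D$, then $(w,x)\notin E$, so $x\in D$ and $\phi<\phi(x)$ on $S(w)$. Hence $S^\epsilon$ is CUM with fixed-point set $\Omega$. Every run of $S$ has slack for $S^\epsilon$, and Theorem 4.2 applies. ∎

Our last result replaces slack by a condition near the fixed-points. Call $y^*\in\Omega$ *stable* if, for each $\epsilon>0$, every run starting sufficiently near $y^*$ satisfies
$$\|y_i-y^*\|<\epsilon\quad\text{whenever }\phi(y_i)\ge\phi(y^*).\tag{4.5}$$
Call it *weakly stable* if, for each $\epsilon>0$, some run satisfying (4.5) starts at each point sufficiently near $y^*$. Runs may leave after falling below the level of $y^*$, so saddle-points are not excluded. If all fixed-points are stable, the mapping is convergent: apply (4.5) at an accumulation point of a run.

**Theorem 4.4** Let $S$ be CUM and lower semi-continuous, and let $\phi(\Omega)$ be finite. The following are equivalent:

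(4.6) every fixed-point of $S$ is weakly stable;

(4.7) for some admissible metric $\delta$, the restriction $S_\delta$ is CUM and all its fixed-points are stable.

In that case $S_\delta$ is convergent.

*Proof:* Clearly (4.7) implies (4.6). Assume (4.6). By Theorem 4.1 it suffices to construct a CUM restriction whose fixed-points are stable.

Fix $c\in\phi(\Omega)$. We can choose $c_1>c_2>\dots\to c$, with $(c,c_1]$ disjoint from $\phi(\Omega)$, so that whenever $c\le\phi(x)\le c_k$,

(4.8) every $y\in S(x)$ with $\phi(y)\ge c$ satisfies $\|y-x\|<2^{-k}$, and

(4.9) some run from $x$ satisfies $\|y_i-x\|<2^{-k}$ as long as $\phi(y_i)\ge c$.

Indeed, both properties hold near each point of the compact set $\{\phi=c\}$. Near a fixed-point they follow from (2.1) and (4.6). Near any other point of that set, all successors have $\phi<c$.

Fix $k$, and let $G_k=\{c_{k+1}\le\phi\le c_k\}$. Consider the open cubes of side $2^{2-k}$ centered at the points $2^{1-k}v$, $v\in\mathbb Z^n$. Every open ball of radius $2^{-k}$ lies in one of them. Color the cubes $1,\dots,2^n$ according to $v$ modulo $2$. Distinct cubes of the same color are disjoint.

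For $x\in G_k$, take a run as in (4.9). Its limiting value lies in $\phi(\Omega)$, so there is a first $m$ with $\phi(y_m)<c_{k+1}$. The points $y_0,\dots,y_{m-1}$ lie in one cube $B$. Choose a closed neighborhood $L_m$ of $y_m$ in $\{\phi<c_{k+1}\}$. Working backward with lower semi-continuity, choose closed neighborhoods $K_i,L_i$ of $y_i$ in $G$, for $i<m$, such that
$$L_i\subset\operatorname{int}K_i,\qquad K_i\subset B,\qquad S(w)\cap L_{i+1}\neq\emptyset\quad(w\in K_i).$$

Finitely many of the sets $K_0$ cover $G_k$. Keep all pairs $(K_i,L_{i+1})$ from the corresponding runs, and assign to each pair the cube and color of its run. Call a pair $(K,L)$ *usable* at $w$ if $w\in K$ and $w$ is not interior to the first member of any pair of smaller color. For $w\in G_k$, let $T_k(w)$ be the union of the sets $S(w)\cap L$ over the usable pairs. Then $T_k$ has non-empty values and a closed graph.

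Suppose $(K_i,L_{i+1})$ is used for a step that ends at $w'\in G_k$. Then $i+1<m$ and $w'\in\operatorname{int}K_{i+1}$, so a pair usable at $w'$ has the same or a smaller color. The cubes of both pairs contain $w'$, and hence coincide if the colors agree. A sequence of $T_k$-steps within $G_k$ therefore stays in a connected union of at most $2^n$ cubes, and has diameter at most $2^{n+2}\sqrt n\,2^{-k}$.

Where $c<\phi(w)<c_1$, let $T(w)$ be the union of the sets $T_k(w)$ with $w\in G_k$. Do this for each $c\in\phi(\Omega)$, and put $T=S$ elsewhere. The sets $G_k$ accumulate only on $\{\phi=c\}$, where $T=S$. Thus $T$ has a closed graph and is a CUM restriction.

Consider a run of $T$ starting in $\{c\le\phi\le c_k\}$, for as long as $\phi\ge c$. For each $l\ge k$, its terms with $c_{l+1}<\phi<c_l$ form a consecutive block of diameter at most $2^{n+2}\sqrt n\,2^{-l}$. At most two further steps begin in $\{c_{l+1}<\phi\le c_l\}$, one from the level $c_l$ and one leaving the block. These are bounded by (4.8). From the level $c$ itself, the run either stays fixed or falls below $c$. Summing over $l$ bounds the displacement by a constant multiple of $2^{-k}$. Hence every fixed-point on the level $c$ is stable. ∎

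Meyer's Corollary 3.2 permits infinitely many fixed levels but only finitely many fixed-points on each. Theorem 4.4 treats the complementary situation, with finitely many levels and possibly a continuum of fixed-points on each.

## APPENDIX

We prove Lemma 3.3 by combining two classical ideas. One is the existence, due to Novikov, of disjoint coanalytic sets that no Borel set separates (see [12, §35]). The other is the simulation of machines by piecewise affine maps (see [14]). That nondeterministic counter machines can recognize non-Borel sets of infinite inputs is also known [10].

**Trees.** A *tree* is a non-empty set of finite sequences of natural numbers that is closed under initial segments. If a tree $U$ has no infinite branch, let $|U|$ be its ordinal rank. Otherwise let $|U|=\infty$. Then $|U|\le|V|$ if and only if some map $g:U\to V$ preserves proper extension. For $|V|<\infty$ this is in [12, §2.E]. For $|V|=\infty$, send each sequence to the segment of equal length on a fixed branch.

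Fix a computable enumeration $s_0,s_1,\dots$ of the finite sequences, without repetition. A binary sequence $w$ codes two trees $U_0(w)$ and $U_1(w)$, where $s\in U_j(w)$ if every non-empty initial segment $s_k$ of $s$ has $w_{2k+j}=1$. Membership is decidable from finitely many bits of $w$. Each pair of trees has a code that depends continuously on the pair.

**The program.** The following nondeterministic program reads the bits of $w$ in order, as needed, and stores them. It starts with $\rho=1$ and chooses $\iota\in\{0,1\}$. For $k=0,1,2,\dots$ it then does the following.

1. It guesses a finite sequence $g(s_k)$.
2. It checks that $g$, restricted to $U_\iota\cap\{s_0,\dots,s_k\}$, takes values in $U_{1-\iota}$ and preserves proper extension.
3. If the check succeeds, it halves $\rho$ and continues. Otherwise it idles forever.

A guess is made by a counting loop with an optional exit, and $\rho$ stays constant if the exit is never taken. Some execution with the choice $\iota$ has $\rho\to0$ if and only if
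$$|U_\iota(w)|\le|U_{1-\iota}(w)|.\tag{A.1}$$
For every $w$, at least one choice of $\iota$ satisfies (A.1).

Counter machines compute all recursive functions [16]. The program can therefore be written with finitely many lines and counters $c_1,\dots,c_r$. Its instructions increment, decrement or test a counter, read a bit, branch freely, set $\iota$, or halve $\rho$.

**The mapping.** Represent a configuration by
$$z=(a,b,\rho,\iota,q,v_1,\dots,v_r)\in X=[0,1]^{r+5}.$$
Here $a$ is the number with binary expansion $w$, the number $b$ represents the unread bits, $q$ labels the current line, and $v_l=2^{-c_l}$. The initial configuration is $z(a)=(a,a,1,0,q_0,1,\dots,1)$.

Each branch of each instruction is an affine map into $X$, defined on a polytope on which $q$ has the appropriate value:

- An increment halves $v_l$. The zero case of a test requires $v_l=1$. The non-zero case requires $v_l\le\frac12$, as does a decrement, which doubles $v_l$.
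- Reading $0$ requires $b\le\frac12$ and replaces $b$ by $2b$. Reading $1$ requires $b\ge\frac12$ and replaces $b$ by $2b-1$.
- The other instructions change only $q$, $\iota$ and $\rho$.

For every $z\in X$, let $R(z)$ consist of the results of all applicable branches, together with the *restart* $z(a)$. The values of $R$ are finite and non-empty, and its graph is a finite union of polytopes. The runs from $z(a)$ without restarts are exactly the executions of the program on binary expansions of $a$.

From any point we may restart and then follow an execution with $\rho\to0$. This proves (i). A restart sets $\rho=1$, so a successful run from $z(a)$ has only finitely many restarts and ends in a single execution. This proves (ii). It also shows that, if $a$ has a unique binary expansion $w$, then $a\in A_\iota$ exactly when (A.1) holds.

**No Borel choice.** Suppose $B$ were a Borel set as in (iii). Pull $B$ back to the space of binary sequences, and adjust the result on the countably many eventually constant sequences. We obtain a Borel set $B'$ such that
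$$|U_0(w)|<|U_1(w)|\ \Rightarrow\ w\in B',\qquad |U_1(w)|<|U_0(w)|\ \Rightarrow\ w\notin B'.\tag{A.2}$$

The set $B'$ belongs to some Borel class $\boldsymbol\Sigma^0_\xi$. Choose a Borel set $E\subset\{0,1\}^{\mathbb N}$ outside that class [12, 22.4]. Since $E$ is coanalytic, there is a continuous assignment of trees $v\mapsto U(v)$ such that $v\in E$ exactly when $|U(v)|<\infty$ [12, 27.1]. The ranks in an analytic set of well-founded trees have a countable bound [12, 31.2]. Hence there is a tree $V$ with
$$|U(v)|<|V|<\infty\qquad\text{for all }v\in E.$$
By (A.2), $E$ is the inverse image of $B'$ under the continuous map that sends $v$ to the code of $(U(v),V)$. Thus $E\in\boldsymbol\Sigma^0_\xi$, a contradiction. This proves (iii). ∎
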